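# Recommendation without Committees for Hidden Low-Rank Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the on-line recommendation problem of Drineas *et al.* and Awerbuch *et al.*, with $m$ users and $n$ products, when users can only compare the products they have tried. Their algorithms help users who share a good product with many others. We assume instead that the rankings are induced by inner products of unknown integer vectors, of dimension $d$ and with coordinates bounded by $W$. No two users need share a favorite, and no distribution or incoherence is assumed.

When all users are honest, we give a synchronous distributed algorithm in which *every* user tries at most $T\cdot\mathrm{poly}(d,\log(mnW))$ products, and in expectation at most $n/T$ users miss their *exact* favorite. This holds for every $T\ge1$, and the trade-off is optimal up to the polynomial factor.

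We also treat the case where the model holds only for an unknown set of users, on an unknown set of products containing their favorites, and the other users may be dishonest. A centralized algorithm then satisfies all but $\epsilon m$ users of the set in expectation, with $(m+n)\cdot\mathrm{poly}(d,\log(mnW),1/\epsilon)$ trials in total. In this case we show that some users must try polynomially many products. All bounds count trials; the local computation of both algorithms is exponential.

## 1 Introduction

In the *recommendation problem* [9], an algorithm asks users to try products and observes their reactions. Each trial is called a probe. The aim is to lead most users to a good product with about $m+n$ probes, rather than the $mn$ needed when users search alone.

Drineas, Kerenidis and Raghavan [9] solved the problem by low-rank approximation, for users who fall into a few well-separated types. Awerbuch, Patt-Shamir, Peleg and Tuttle [4] removed the separation assumption. Their centralized algorithm needs only the order of a user's grades, but like that of [9] it relies on a *committee* whose members try every product. Their distributed algorithm avoids the committee, and serves any large set of users who have a good product in common.

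These guarantees weaken as tastes become more individual. Place $n$ users and $n$ products on a circle, and let each user want the nearest product. This population has a two-dimensional description, yet no two users need want the same product. For such instances the bounds of [4] are quadratic.

The usual description of individual tastes is the latent factor model: users and products are vectors, and a user prefers products with a larger inner product. If users report the inner products exactly, a committee and linear algebra suffice. But if each user grades on a private scale, the observed matrix can have full rank, and only comparisons remain meaningful. In this paper we show that comparisons suffice, and that no committee is needed.

Throughout, the hidden vectors lie in $\{-W,\dots,W\}^d$, and $\tilde O$ hides factors polynomial in $d$ and $\log(mnW)$. We prove the following.

- **Main result (Theorem 4.1).** Suppose that all users are honest and follow the model. For any $T\ge1$, there is a synchronous algorithm in which each user makes $\tilde O(T)$ probes, and the expected number of users who miss their favorite is at most $n/T$. Thus for $m\ge n$ and polylogarithmic $d$ and $\log W$, an expected 99% of the users find their favorite in polylogarithmically many rounds.
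- **Optimality (Theorem 5.1).** With $T\le n/2$ probes per user, $\Omega(\min\{m,n/T\})$ users must fail in expectation, already for $d=2$.
- **Outliers and dishonest users (Theorem 3.1).** Suppose the model holds only for an unknown set $U$ of honest users, on an unknown set of products that contains their favorites. A committee algorithm satisfies all but $\epsilon m$ users of $U$ in expectation, with $\tilde O(m+n)\cdot\mathrm{poly}(1/\epsilon)$ probes.
- **A separation (Theorem 5.2).** The two algorithms cannot be combined. With outlying products, some user must make more than $n^{1/7}$ probes, even if $m=n$, $d=2$ and everyone is honest.

Both algorithms use exhaustive search, so these are results on recommendation complexity and not on running time.

The difficulty is that a favorite is a single entry in its row. A hypothesis can predict almost all comparisons and still miss every favorite. We therefore let each user keep a set of candidates, which is repeatedly halved. When the sets have size $s$, a valid halving is determined by the rankings of about $n/s$ random users and a guess of about $n/s$ bits. Good guesses can be recognized from about $n/s$ random favorites. A committee supplies all this with about $n$ probes.

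To remove the committee, we replace its rankings by audited predictions, and its favorites by lucky random probes. A user cannot tell whether a lucky probe found the favorite or a lesser improvement. We control this dilution by sampling the products and tracking the sum of the users' current ranks.

**Related work.** Later work in the model of [4] reconstructs preferences for large communities of identical or similar users [1, 2, 5]. Adaptive completion of low-rank matrices from numeric entries is studied in [15]. Learning hidden factors from ordinal data is studied in [10, 13, 16, 17]. Those guarantees concern average error, or pairs of products separated by a gap, and do not identify exact favorites.

When the product vectors are *known*, Jamieson and Nowak [11] learn a random ranking with few comparisons. The closest work to ours is that of Kane, Lovett, Moran and Zhang [12]. They label known points of bounded precision according to an unknown halfspace, with few label and comparison queries. Our exclusion rule adapts their idea of reasoning from the consecutive differences of a sorted sample, and we use their leave-one-out analysis. Here the product vectors are unknown as well.

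We also use barycentric spanners [3], Clarkson's sampling argument [7], the determinant potential of linear bandits [8], and Occam's razor [6]. Confining the favorites to one of a few small sets is in the spirit of the containers of Kleitman and Winston [14].

**Paper organization.** Section 2 gives the model. Section 3 develops the halving procedure and the centralized algorithm. Section 4 proves the main result. Section 5 contains the lower bounds and open problems.

## 2 Formal Model

**The recommendation problem.** There is a set $\mathcal U$ of $m$ users and a set $\mathcal P$ of $n\ge2$ products. Each user $u$ has a strict ranking $\succ_u$ of $\mathcal P$, whose first element is the *favorite* of $u$. When $u$ *probes* a product, $u$ reports its position among the products that $u$ has probed so far. This takes $O(\log n)$ pairwise comparisons.

A user who has probed the favorite is *satisfied*. Users need not know whether they are satisfied. As in [4], the *recommendation complexity* is the total number of probes, and the *individual recommendation complexity* is the largest number made by one user.

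**DEFINITION 2.1.** *A pair $(U,P)$ with $U\subseteq\mathcal U$ and $P\subseteq\mathcal P$ is a $(d,W)$-group if there are vectors $a_u,b_p\in\{-W,\dots,W\}^d$ such that, for all $u\in U$ and $p,p'\in P$,*
$$p\succ_u p'\iff\langle a_u,b_p\rangle>\langle a_u,b_{p'}\rangle .$$

The algorithms know $d$ and $W$, but not $U$, $P$ or the vectors. The definition covers grades of the form $g_u(\langle a_u,b_p\rangle)$ for arbitrary increasing functions $g_u$. With an extra coordinate and a polynomially larger $W$, it covers rankings by Euclidean distance. Ties broken by product index are absorbed by passing to $(na_u,1)$ and $(b_p,-p)$.

**The centralized model.** A trusted server flips coins and requests probes. A set of users, fixed in advance, is dishonest. These users know all rankings and the entire past of the execution, but not future coins, and they report any orders they like.

**The distributed model.** All users are honest and act in synchronous rounds, with at most one probe per user in a round. Results and coin flips are posted on a public billboard, so all users can carry out the same computation.

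We write $\ell=\lceil\log_2(2mn)\rceil$.

## 3 Centralized Algorithm

This section proves the following theorem. Its main ingredient, the procedure Halve, is used again in Section 4.

**THEOREM 3.1.** *For every $0<\epsilon<1$ there is a centralized algorithm with recommendation complexity $\tilde O(m+n)\cdot\mathrm{poly}(1/\epsilon)$ and the following property. If $(U,P)$ is a $(d,W)$-group of honest users and $P$ contains their favorites, then the expected number of unsatisfied users in $U$ is at most $\epsilon m$.*

### 3.1 Estimating and excluding products

Fix a $(d,W)$-group $(A,P)$, and let $f(u)$ be the best product of $P$ for $u\in A$. Put $D=d+1$ and $H=1+4dW^2$. For $p\in P$, define the *loss*
$$L(u,p)=1+2\langle a_u,b_{f(u)}-b_p\rangle=\langle\alpha_u,\beta_p\rangle,$$
where $\alpha_u=(1+2\langle a_u,b_{f(u)}\rangle,\,-2a_u)$ and $\beta_p=(1,b_p)$ lie in $\{-H,\dots,H\}^D$. The loss increases down the ranking of $u$. It equals $1$ at $f(u)$, and lies in $[3,H]$ elsewhere on $P$.

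Let $\kappa$ be a parameter with $1/\kappa$ an integer, and set
$$\Gamma=\lceil1+37D\ln(1+18nD^4H^4)\rceil,\qquad t=\frac{16\Gamma}{\kappa^4},\qquad \eta=\frac1{4D\sqrt t}.$$
The *levels* are the numbers $(1+\eta)^j$ for $0\le j<J$, where $J=1+\lceil\log_{1+\eta}H\rceil$. Let $\hat L(u,p)$ be the least level that is at least $L(u,p)$.

A *pool* consists of the $D$ default vectors $(\eta/H)e_i$ and some vectors labeled by distinct users. Its *base* is a $D$-element subset with the largest absolute determinant, with ties broken by a fixed order on sets of labels. By Cramer's rule, every vector of the pool is a combination of the base with coefficients in $[-1,1]$.

Let $G$ have the base vectors as rows. Let $y_i=1$ if row $i$ is a user vector, and $y_i=0$ otherwise. The *estimate* given by the base is the pair
$$\phi=G^{-1}y,\qquad C=\eta^2D\,G^{-1}G^{-\top}.$$

A pool is *true for* $p\in P$ if its user vectors have the form $\alpha_v/\hat L(v,p)$ with $v\in A$. A user $u\in A$ is then *spanned at* $p$ if the coefficients of $\alpha_u/\hat L(u,p)$ in the base lie in $[-1,1]$.

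**LEMMA 3.1.** *Let $(\phi,C)$ come from a pool that is true for $p$.*

*(a) $\langle\alpha,\beta_p-\phi\rangle^2\le\alpha^\top C\alpha$ for every $\alpha\in\mathbb R^D$.*

*(b) $C_{ii}\le D^2H^2$ and $|\phi_i|\le2DH$ for every $i$.*

*(c) If $u$ is spanned at $p$, then $\alpha_u^\top C\alpha_u\le2\eta^2D^2L(u,p)^2$.*

*Proof:* Every entry of $G(\beta_p-\phi)=G\beta_p-y$ has absolute value at most $\eta$. Since $\langle\alpha,\beta_p-\phi\rangle=\langle G^{-\top}\alpha,\,G(\beta_p-\phi)\rangle$, Cauchy–Schwarz gives (a).

The vector $G^{-\top}\alpha$ lists the coefficients of $\alpha$ in the base. For $\alpha=e_i$ they are bounded by $H/\eta$. This bounds $C_{ii}$, and (a) then gives $|\phi_i|\le H+DH$. For a spanned user they are bounded by $\hat L(u,p)\le(1+\eta)L(u,p)$, which gives (c). ∎

A *chain* of $u$ is a sequence $x_1\succ_u\dots\succ_ux_r$ of products, each carrying an estimate. For two products with estimates, let
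$$\Delta(x,p)=(\phi_p-\phi_x)(\phi_p-\phi_x)^\top+C_x+C_p .$$
Define $M_1=I/(DH^2)$ and $M_{j+1}=M_j+\Delta(x_j,x_{j+1})$. The chain *excludes* $p$ if $\Delta(x_j,p)\preceq M_j/36$ for some $j$, in the semidefinite order. A product is *open* if it is neither in the chain nor excluded by it.

**LEMMA 3.2.** *Suppose that all products below lie in $P$ and carry estimates from true pools.*

*(a) Suppose a chain of $u\in A$ has length at most $t$ and omits $f(u)$, and that $u$ is spanned at each of its members. Then $f(u)$ is open.*

*(b) In any chain, at most $\Gamma$ members are open for the chain formed by the other members.*

*Proof:* (a) Write $\alpha=\alpha_u$, $L_i=L(u,x_i)$ and $c_i=\alpha^\top C_{x_i}\alpha$. By Lemma 3.1(a),
$$\alpha^\top\Delta(x_i,x_{i+1})\alpha\le3(L_{i+1}-L_i)^2+4(c_i+c_{i+1}).$$
The $L_i$ are positive and increasing, so $\sum_{i<j}(L_{i+1}-L_i)^2\le L_j^2$. With Lemma 3.1(c), this yields
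$$\alpha^\top M_j\alpha\le1+3L_j^2+16t\eta^2D^2L_j^2\le5L_j^2 .$$
If $f(u)$ were excluded at index $j$, Lemma 3.1(a) would give
$$(L_j-1)^2\le3\,\alpha^\top\Delta(x_j,f(u))\,\alpha\le\tfrac5{12}L_j^2 .$$
But $L_j\ge3$ implies $(L_j-1)^2\ge\frac49L_j^2$, a contradiction.

(b) For $k\ge2$, deleting $x_k$ leaves $M_{k-1}$ unchanged. So if $x_k$ is open for the other members, then $\Delta(x_{k-1},x_k)\not\preceq M_{k-1}/36$. In that case $\det M_k\ge\frac{37}{36}\det M_{k-1}$.

The determinant never decreases along the chain. By Lemma 3.1(b), each $\Delta$ has trace at most $18D^3H^2$, so the determinant grows in total by a factor of at most $(1+18nD^4H^4)^D$. Since $\ln\frac{37}{36}\ge\frac1{37}$, at most $\Gamma-1$ indices $k\ge2$ qualify. ∎

### 3.2 The halving procedure

Procedure Halve acts on $m'\le m$ users and $n'\le n$ products. Each user has a set $S_u$ of at most $s$ *candidates*, where $\max\{1,n'/m'\}<s<2n'$. A *pair* is a couple $(u,p)$ with $p\in S_u$. Put
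$$g=\lceil n'/s\rceil,\qquad q=\lceil m's/n'\rceil,\qquad\text{so that}\quad gs\le2n',\quad gq\le4m' .$$
For each product, divide its pairs into *blocks* of size $q$, allowing one smaller block. There are at most $2n'$ blocks. We say that a user is in a block if one of the user's pairs is. To *assign* a pair is to give its product to all users in its block.

The procedure has two sources of information, which the two algorithms implement differently.

- A *draw* picks a uniform element of a finite *urn* of size $z$, independently of the past, and returns a pair.
- Each user $v$ has a *supplied order* on $S_v$, which need not be the true one.

Let $K_3=4g/\kappa^2$, $K_2=K_3\Gamma/\kappa$ and $K_1=K_2D/\kappa$. The number $K_4$ is set below.

> **Procedure Halve**
>
> 1. Make $K_1$ draws. The users drawn are the *surveyors*. Obtain their supplied orders.
> 2. Make $K_2$ draws, called *nominations*, and assign them. A user given more than $t$ products is *deferred*. The others probe the products given to them.
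> 3. Make $K_3$ draws. The users drawn are the *referees*.
> 4. For every guess, compute the shortlists described below.
> 5. Make $K_4$ draws, called the *jury*. While some guess covers at least $\kappa K_4$ jury draws that no adopted guess covers, adopt it.
> 6. Return to each user the union of that user's shortlists under the adopted guesses.

*Figure 1: The halving procedure.*

A *guess* selects some of the surveyors, some of the nominated blocks, and some of the referees. It also specifies:

- for each selected surveyor $v$, a vector $\alpha'_v\in\{-H,\dots,H\}^D$, and a function $\psi_v$ from $S_v$ to the levels that is nondecreasing along the supplied order;
- for each selected block, a base whose user vectors are elements of $\{-H,\dots,H\}^D$ divided by levels.

A guess determines shortlists as follows.

1. Each block, with product $p$, gets a *surveyed estimate*. It comes from the pool of vectors $\alpha'_v/\psi_v(p)$, taken over the selected surveyors in the block.
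2. The chain of $u$ consists of the products of the selected blocks that contain $u$. They carry the estimates of the guessed bases.
3. A pair $(u,p)$ is *open* if $u$ is not deferred and $p$, with the surveyed estimate of the pair's block, is open for the chain of $u$.
4. A block is *vetoed* if it contains an open pair of a selected referee.
5. The *shortlist* of $u$ consists of the products of its open pairs in unvetoed blocks. A shortlist longer than $\kappa s/4$ is replaced by the empty set.

A guess *covers* $(u,p)$ if $p$ is on the shortlist of $u$.

A function $\psi_v$ is determined by at most $J$ break points. So the number of guesses is less than a number $\mathcal N$, fixed in advance, with
$$\ln\mathcal N=O\big(K_1(D\ln H+J\ln n)+K_2D^2\ln(HJ)+K_3\big).$$
Set $K_4=\lceil(4/\kappa)(\kappa^{-1}\ln\mathcal N+\ln\kappa^{-1})\rceil$. The total number of draws is then $\tilde O(g)\cdot\mathrm{poly}(1/\kappa)$.

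At most $1/\kappa$ guesses are adopted, so **every returned set has size at most $s/4$**. Step 2 hands out at most $K_2q\le\kappa m't$ products, so **at most $\kappa m'$ users are deferred**. Both facts hold on every input.

For the next lemma, let $(A,P)$ be a $(d,W)$-group of honest users with $f(u)\in S_u$ for all $u\in A$. Suppose that each $u\in A$ has an urn element that returns $(u,f(u))$; we identify $u$ with this element. Let $B(u)$ be the block of $(u,f(u))$. Call $u$ *lost* if $u$ is not deferred, has not probed $f(u)$, and does not receive $f(u)$ in the returned set.

**LEMMA 3.3.** *Suppose that the supplied orders of the users $v\in A$ are fixed before the draws, together with level-valued functions $\psi_v$ that are nondecreasing along them. Let $\mathrm{Err}$ be the number of $(v,u)\in A\times A$ such that $v$ is in $B(u)$ and $\psi_v(f(u))\ne\hat L(v,f(u))$. Then the expected number of lost users of $A$ is at most*
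$$6\kappa z+K_1\mathrm{Err}/z .$$

*Proof:* We define the *true guess*. It selects the surveyors, blocks and referees that arise from draws in $A$, and gives each selected surveyor $v$ the data $\alpha_v$ and $\psi_v$. The *ideal base* of a block $B(u)$ is the base of the true pool $\{\alpha_v/\hat L(v,f(u))\}$, taken over the selected surveyors $v$ in $B(u)$. The true guess gives each selected block its ideal base. Ideal bases depend only on the draws of step 1.

We bound the expected number of users $u\in A$ affected by each of five events.

*(i) The surveyed estimate of $B(u)$ is not the ideal one.* Then some selected surveyor $v$ forms with $u$ a couple counted by $\mathrm{Err}$. Each $v$ is selected with probability at most $K_1/z$. So this event affects at most $K_1\mathrm{Err}/z$ users in expectation.

*(ii) The user is not spanned at some member of its chain.* Fix a block $B(w)$ with $w\in A$, and add one more draw to the $K_1$ draws of step 1. Suppose the extra draw is a user of $A$ in this block who is not spanned. Then this element occurs only once among the $K_1+1$ draws. Its vector also belongs to the base of the enlarged pool, since otherwise the base would be unchanged and the user would be spanned.

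At most $D$ of the $K_1+1$ draws have these two properties. By symmetry, the block has at most $zD/K_1$ unspanned users of $A$ in expectation. The selected blocks are independent of step 1, so the total is at most $K_2zD/K_1=\kappa z$.

*(iii) For some selected referee $v$ in $B(u)$, the product $f(u)$ with its ideal estimate is open for the chain of $v$.* Here we ignore whether $v$ is deferred. Fix the surveyors and $v$, and add one more draw to the nominations. The draws $w\in A$ with $v$ in $B(w)$ define a chain of $v$.

If the product of such a draw is open for the chain of the other draws, then no other draw contributes that product. By Lemma 3.2(b), at most $\Gamma$ draws have this property. By symmetry, $v$ affects at most $z\Gamma/K_2$ users in expectation. All referees together affect at most $K_3z\Gamma/K_2=\kappa z$.

*(iv) The shortlist of $u$ under the true guess is too long.* Condition on steps 1 and 2. A block with $x$ open pairs of users in $A$ escapes veto with probability at most $(1-x/z)^{K_3}$. In expectation it therefore contributes at most $x(1-x/z)^{K_3}\le z/(eK_3)$ products to their shortlists.

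Summing over blocks gives $2n'z/(eK_3)\le\kappa^2sz/(2e)$. By Markov's inequality, the expected number of these shortlists that exceed $\kappa s/4$ is at most $\kappa z$.

*(v) The true guess covers $(u,f(u))$, but no adopted guess does.* Condition on steps 1–4. For each list of at most $1/\kappa$ guesses, let $X$ be the set of users of $A$ whose pair is covered by the true guess but not by the list. If $|X|\ge2\kappa z$, Chernoff's bound shows that fewer than $\kappa K_4$ jury draws fall in $X$ with probability at most $e^{-\kappa K_4/4}$.

There are at most $\mathcal N^{1/\kappa}$ lists, so with probability at least $1-\kappa$ this happens for none of them. In that case step 5 cannot stop at a list with $|X|\ge2\kappa z$, whatever the other jury draws return. So this event affects at most $3\kappa z$ users in expectation.

Finally, suppose that $u$ is not deferred, has not probed $f(u)$, and avoids all five events. By (i), (ii) and Lemma 3.2(a), its pair is open under the true guess. By (i) and (iii), its block is not vetoed. By (iv) the true guess covers the pair, and by (v) an adopted guess does. Hence $u$ is not lost. ∎

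### 3.3 The algorithm

*Proof of Theorem 3.1:* Let $1/\kappa=\lceil7\ell/\epsilon\rceil$. Start with $S_u=\mathcal P$, and let $s$ be the least power of two with $s\ge n$. While $s>\max\{1,n/m\}$, run Halve, replace each $S_u$ by the returned set, and halve $s$. At the end, every user probes the remaining candidates.

The urn is $\mathcal U$. A drawn user probes all its candidates, reports their order as the supplied order, and returns the pair of the best one. A draw costs at most $s$ probes, and $gs\le2n$. Step 2 costs at most $mt$ further probes. There are at most $\ell$ iterations, so the complexity is as claimed.

In each iteration, apply Lemma 3.3 with $A=\{u\in U:f(u)\in S_u\}$ and
$$\psi_v(p)=\max\{\hat L(v,x):x\in P,\ x\succeq_vp\}.$$
This is well defined because $P$ contains the favorite of $v$. It agrees with $\hat L(v,\cdot)$ on $P$, so $\mathrm{Err}=0$. Hence at most $7\kappa m$ users of $U$ are lost or deferred per iteration, in expectation. A user who is never lost or deferred ends up satisfied. ∎

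**The cost of the committee.** Each user drawn in the first iteration probes all $n$ products. Under the hypothesis of Theorem 3.1, a polynomial burden on some users is unavoidable (Section 5.2). We now remove it when the model holds for all users and products.

## 4 Distributed Algorithm

**THEOREM 4.1.** *Suppose that all users are honest and that $(\mathcal U,\mathcal P)$ is a $(d,W)$-group. For every $T\ge1$ there is a synchronous algorithm that runs for $\tilde O(T)$ rounds, after which the expected number of unsatisfied users is at most $n/T$.*

### 4.1 Algorithm

Set
$$\lambda=240\ell,\qquad R=480\ell^3,\qquad\kappa=\frac1{12\ell R}.$$
The algorithm (Figure 2) runs in epochs. A deferred user is postponed to the next epoch.

> **Algorithm $\mathcal A_{\rm peer}(T)$**
>
> Each user probes an arbitrary product. Let $\mathcal V=\mathcal U$. Perform $\ell$ *epochs*, each as follows.
>
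> 1. Perform $R$ *phases*, each as follows.
>    - Fix each user's *champion* to be the best product that user has probed so far.
>    - Choose $k$ uniformly among the powers of two in $[1,n]$.
>    - Put each product in $Q$ independently with probability $1/k$.
>    - Run Search on $Q$ and the users of $\mathcal V$ not yet deferred in this epoch.
> 2. Replace $\mathcal V$ by the set of users deferred in this epoch.

*Figure 2: The distributed algorithm.*

In Search (Figure 3), a pair $(u,p)$ is a *hit* if $u$ prefers $p$ to its champion. A *slot* consists of a user $u$ and an index $i\le s$. To probe the slot, $u$ probes its $i$th candidate, if there is one. Let
$$K'=JK_1/\kappa,\qquad K=2K'+K_1+K_2+K_3+K_4 .$$

> **Procedure Search** on $m'$ users and a set $Q$ of $n'$ products
>
> If $n'=0$ or $n'>\lambda Tm'$, stop. Let $S_u=Q$, and let $s$ be the least power of two with $s\ge n'$.
>
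> While $s>\max\{1,n'/m'\}$:
>
> 1. Probe $\lceil8\lambda TKm's/n'\rceil$ independent uniform slots. If fewer than $K$ of them are hits, stop Search. Otherwise use the first $K$ hits as the draws of this iteration.
> 2. Run Predict, and then Halve, with the same blocks.
> 3. If $u$ is deferred, set $S_u=\emptyset$. Otherwise let $S_u$ consist of the set returned by Halve and the candidates of $u$ in suspect blocks. Halve $s$.
>
> Each user probes the remaining candidates.

*Figure 3: Searching within a sample of the products.*

The urn is now the set of all pairs that are hits. Given that step 1 finds $K$ hits, the first $K$ are independent and uniform in the urn. We use nothing else that step 1 reveals.

Procedure Predict (Figure 4) produces the supplied orders without asking anyone to probe all candidates. Its parameters are
$$t'=\frac{4K'}{\kappa g},\qquad\gamma=\frac{\kappa}{4t'},\qquad\rho=\min\Big\{1,\frac{K'}{\kappa m'}\Big\}.$$
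Since $gq\le4m'$, we have $K'q\le\kappa m't'$ and $\rho q\le t'$.

> **Procedure Predict**
>
> 1. Make $K'$ draws and assign them. A user given more than $t'$ products is deferred and has no pivots. The others probe these products, which become their *pivots*. The *label* of a pair $(u,p)$ is the number of pivots $x$ of $u$ with $x\succeq_up$. Probing the pair reveals it.
> 2. Probe $\lceil(d(m'+n')\ln(2W+1)+\ln\kappa^{-1})/\gamma\rceil$ independent uniform slots. Find user and product vectors in $\{-W,\dots,W\}^d$ that reproduce the observed labels, and use them to predict all labels. A pair is *wrong* if its prediction differs from its label.
> 3. Probe each pair independently with probability $\rho$. A block in which this finds a wrong pair is *suspect*. Defer every user with more than $s/4$ pairs in suspect blocks.
> 4. Make $K'$ draws, and assign those whose blocks are not suspect. A user given more than $t'$ products is deferred. The others probe these products, and are deferred if one of the pairs is wrong.
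> 5. Order each $S_u$ by increasing predicted label. This is the supplied order.

*Figure 4: Predicting and auditing the rankings.*

A user who is not deferred keeps at most $s/4$ candidates from suspect blocks and at most $s/4$ from Halve. So Search maintains $|S_u|\le s$.

### 4.2 Analysis

In the next two lemmas, $f(u)$ is the best product of $Q$ for $u$, and losses and levels refer to $P=Q$. A user is *resolved* once it is deferred or has probed $f(u)$.

**LEMMA 4.1.** *Consider an iteration of Search that passes step 1, with an urn of size $z$.*

*(a) The expected number of users deferred in it is at most $6\kappa m'$.*

*(b) Let $A$ be a set of users, fixed before the iteration, such that each $(u,f(u))$ with $u\in A$ is in the urn. In expectation, at most $8\kappa z$ of them end the iteration unresolved and with $f(u)\notin S_u$.*

The bound in (b) is relative to $z$, which may be far smaller than $m'$. This lets the algorithm serve a small set of users that it cannot identify.

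*Proof:* (a) At most $\kappa m'$ users are given too many products in each of step 1 of Predict, step 4 of Predict, and Halve.

In step 2 there are $(2W+1)^{d(m'+n')}$ choices of vectors, and the true vectors reproduce all labels. A choice that makes more than $\gamma m's$ pairs wrong passes each slot with probability at most $1-\gamma$. By a union bound, at most $\gamma m's$ pairs are wrong, except with probability $\kappa$. The exception accounts for at most $\kappa m'$ deferrals in expectation.

Otherwise, the expected number of pairs in suspect blocks is at most $q\rho\gamma m's\le\kappa m's/4$. So step 3 defers at most $\kappa m'$ users in expectation.

A block with $x$ wrong pairs is not suspect with probability $(1-\rho)^x$, and $x(1-\rho)^x\le\kappa m'/K'$. The draws of step 4 are independent of step 3. Hence wrong pairs cause at most $\kappa m'$ deferrals in step 4, in expectation. These six terms give (a).

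(b) Let $A'$ consist of the users $u\in A$ that Predict does not defer and for which $B(u)$ is not suspect. Every user of $A\setminus A'$ is deferred or keeps $f(u)$. It remains to apply Lemma 3.3 to $(A',Q)$, conditioned on the outcome of Predict.

For $v\in A'$ with pivots $x_1\succ_vx_2\succ_v\cdots$, let $\psi_v(p)=\hat L(v,x_j)$ if the predicted label of $(v,p)$ is $j\ge1$. Let $\psi_v(p)=1$ if it is $0$. This function is nondecreasing along the supplied order.

Call $(v,p)$ *isolated* if none of the products $x$ given to $v$ in step 1 satisfies both $x\succeq_vp$ and $\hat L(v,x)=\hat L(v,p)$. If $(v,p)$ is neither wrong nor isolated, then $\psi_v(p)=\hat L(v,p)$. We bound the two kinds of exception for a fixed $v\in A$.

Let $\xi_v$ be the fraction of urn elements whose block is not suspect and contains a wrong pair of $v$. If $v\in A'$, then step 4 drew none of these elements. Therefore
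$$\mathbf E\big[\xi_v\mathbf 1_{v\in A'}\big]\le\max_{0\le\xi\le1}\xi(1-\xi)^{K'}\le1/K' .$$

Let $\zeta_v$ be the fraction of urn elements whose block contains an isolated pair of $v$. Among $K'+1$ draws, at most one for each level gives $v$ a product that is isolated with respect to the other draws. By symmetry, $\mathbf E[\zeta_v]\le J/K'$.

Now $\mathrm{Err}\le z\sum_{v\in A'}(\xi_v+\zeta_v)$ and $|A|\le z$. Hence
$$\mathbf E[K_1\mathrm{Err}/z]\le K_1z(J+1)/K'\le2\kappa z,$$
and Lemma 3.3 gives (b). ∎

**LEMMA 4.2.** *Let $A_0$ be a set of $M\ge1$ users of Search, each of whom prefers $f(u)$ to its champion. Suppose that $n'\le\lambda TM$, and that initially at most $\lambda M$ pairs are hits. Then Search resolves at least $M/2$ users of $A_0$ in expectation.*

*Proof:* The initial test is passed because $M\le m'$. Call a user of $A_0$ *live* if it is unresolved and $f(u)\in S_u$. The urn only shrinks, so $z\le\lambda M$ throughout. Apply Lemma 4.1(b) to the live users in each of the at most $\ell$ iterations. In expectation, at most $8\kappa\lambda\ell M\le M/12$ users cease to be live without being resolved.

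If at least $M/4$ users are live at the start of an iteration, then $z\ge M/4\ge n'/(4\lambda T)$. The expected number of hits in step 1 is then at least $2K$. By Chernoff's bound, Search stops there with probability at most $e^{-K/4}\le\kappa$.

If Search runs to its end, no user remains live. So the expected number of unresolved users of $A_0$ is at most $M/12+\kappa\ell M+M/4\le M/2$. ∎

The next lemma shows that sampling the products meets the conditions of Lemma 4.2 often enough.

**LEMMA 4.3.** *Let $T\le n$. In expectation, an epoch defers at most $|\mathcal V|/2$ users, and leaves at most $2n/T$ users of $\mathcal V$ neither deferred nor satisfied.*

*Proof:* By Lemma 4.1(a), the expected number of deferred users is at most $6\kappa\ell R|\mathcal V|=|\mathcal V|/2$.

Let $r_u$ be the number of products that $u$ prefers to the best product it has probed. Let $\Phi$ be the sum of $r_u$ over the users of $\mathcal V$ not yet deferred. Then $\Phi\le mn$, and $\Phi$ never increases. It bounds the number of users who are neither deferred nor satisfied.

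Consider a phase that starts with $\Phi>n/T$. For some power of two $k\le n$, the set $V_k$ of these users with $k\le r_u<2k$ satisfies
$$|V_k|\ge\frac{\Phi}{2k\ell}.$$
The phase chooses this $k$ with probability at least $1/\ell$. Condition on that choice.

Let $A_0$ consist of the users of $V_k$ for whom $Q$ contains one of their top $\lceil k/2\rceil$ products. Each of them prefers $f(u)$ to its champion. A user of $V_k$ belongs to $A_0$ with probability at least $1-e^{-1/2}>1/3$. Hence $|A_0|\ge|V_k|/6$ with probability at least $1/5$.

The expected initial number of hits is $\Phi/k\le2\ell|V_k|$. Also,
$$\mathbf E|Q|=n/k\le T\Phi/k\le2\ell T|V_k| .$$
Each of these two quantities exceeds twenty times its bound with probability at most $1/20$. So with probability at least $1/10$, we have $|A_0|\ge|V_k|/6$ and the conditions of Lemma 4.2 hold.

Each resolved user of $A_0$ lowers $\Phi$ by at least $k/2$: it either leaves the sum, or has $r_u$ reduced to at most $\lceil k/2\rceil-1$. The expected decrease in the phase is thus at least
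$$\frac1\ell\cdot\frac1{10}\cdot\frac{|V_k|}{12}\cdot\frac k2\ \ge\ \frac{\Phi}{480\ell^2}.$$

It follows that the expectation of $\Phi\cdot\mathbf 1_{\Phi>n/T}$ shrinks by a factor of $1-1/(480\ell^2)$ in every phase. After $R$ phases it is at most $mn\,e^{-\ell}\le1$. Therefore $\mathbf E[\Phi]\le n/T+1\le2n/T$. ∎

### 4.3 Individual recommendation complexity

*Proof of Theorem 4.1:* The algorithm has $\mathrm{poly}(\ell)$ probing steps. We check that each takes $\tilde O(T)$ rounds. Recall that $K=\tilde O(g)$ and $gs\le2n'$, and that Search proceeds only if $n'/m'\le\lambda T$.

Assigned products cost a user at most $\max\{t,t'\}=\tilde O(1)$ probes. The last line of Search costs at most $\max\{1,n'/m'\}=\tilde O(T)$ probes.

In the remaining steps, the load of a user is a sum of independent indicators. Its mean is:

- $\tilde O(TKs/n')=\tilde O(T)$ in step 1 of Search;
- $\tilde O(1+n'/m')=\tilde O(T)$ in step 2 of Predict;
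- at most $\rho s=\tilde O(n'/m')=\tilde O(T)$ in step 3 of Predict.

By Chernoff's bound and a union bound, all loads stay below a limit of $\tilde O(T)$ with probability at least $1-1/(2m)$. We halt the algorithm if the limit would be exceeded. This adds at most $1/2$ to the expected number of unsatisfied users.

By Lemma 4.3, the expected size of $\mathcal V$ after the last epoch is at most $m2^{-\ell}\le1/2$. So for $T\le n$, the algorithm $\mathcal A_{\rm peer}(T)$ leaves at most $2\ell n/T+1\le3\ell n/T$ users unsatisfied in expectation. To obtain the theorem, run $\mathcal A_{\rm peer}(3\ell T)$ if $3\ell T\le n$, and otherwise let everyone probe everything. ∎

Because the trade-off is linear, it gives a bound for all users together.

**COROLLARY 4.1.** *Under the hypotheses of Theorem 4.1, there is a synchronous algorithm that satisfies every user, in which the expected total number of probes made by users before they are satisfied is $\tilde O(m+n)$.*

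*Proof:* Apply the theorem for $T=1,2,4,\dots$, ending with a run in which everyone probes everything. The first run costs $\tilde O(m)$. A later run with parameter $T$ starts with at most $2n/T$ unsatisfied users in expectation, and each of them makes $\tilde O(T)$ probes. There are $O(\log n)$ runs. ∎

In the corollary, satisfied users keep probing and are not charged for it. If users can recognize their favorites, they may leave at the end of the run that satisfies them. The same bound then counts all probes.

## 5 Discussion of Results

In the lower bounds we fix a distribution on instances, so it suffices to consider deterministic algorithms. We number the products $1,\dots,n$.

### 5.1 Optimality of the trade-off

**THEOREM 5.1.** *Suppose that no user makes more than $T$ probes. Then on some instance with honest users in which $(\mathcal U,\mathcal P)$ is a $(2,n)$-group, the expected number of unsatisfied users is at least $\frac12\min\{m,\lfloor n/(2T)\rfloor\}$.*

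*Proof:* Choose $p^*$ uniformly, and let $b_p=(-p,\mathbf 1_{p=p^*})$. Give $\min\{m,\lfloor n/(2T)\rfloor\}$ special users the vector $(1,n)$, and give all others $(1,0)$. The special users have favorite $p^*$.

Until a special user probes $p^*$, every answer agrees with the order $1,\dots,n$. In the execution with those answers, the special users together probe at most $n/2$ products. So with probability at least $1/2$, none of them is satisfied. ∎

### 5.2 When committees are necessary

**THEOREM 5.2.** *Let $m=n$, and suppose that no user makes more than $n^{1/7}$ probes. There is an instance on which the expected number of satisfied users is $o(m)$, although all users are honest and $(\mathcal U,P)$ is a $(2,n)$-group for some set $P$ containing all favorites.*

*Proof:* Put $T=n^{1/7}$, $k=\lceil n^{1/3}\rceil$ and $\theta=2\ln n/k$. Let $P$ be a random set of $k$ products, placed on the unit circle at angles $2\pi j/k$. Each user independently takes the direction at angle $2\pi(i+\frac14)/k$, with $i$ uniform modulo $k$, and ranks $P$ by inner product.

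A user's inner products differ from one another by at least $4/k^2$. For large $n$, scaling by $n$ and rounding therefore preserves the rankings. By symmetry, each product of $P$ has a uniformly distributed position in a user's ranking of $P$.

We compare three distributions of full rankings.

- In $\mathcal D_0$, each user ranks all products by independent uniform scores in $[0,1]$.
- In $\mathcal D_1$, the user's scores on $P$ are rearranged to follow the ranking just defined.
- In $\mathcal D_2$, the user's best product of $P$ is in addition moved to first place.

Every instance in $\mathcal D_2$ has the form required by the theorem.

Under $\mathcal D_1$, the score of any single product of $P$ is uniform and independent of the scores outside $P$. Hence, given $P$, executions under $\mathcal D_0$ and $\mathcal D_1$ can be coupled to agree, scores included, until some user probes a second product of $P$.

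Call an execution *bad* if some user probes two products of $P$, or probes a product of $P$ and another product that both have scores at least $1-\theta$. Under $\mathcal D_0$ the execution is independent of $P$. So it is bad with probability at most
$$mT^2(k/n)^2+mT^2\theta^2(k/n)=o(1).$$

Under $\mathcal D_1$, with probability at least $1-1/n$, every user's best product of $P$ has score at least $1-\theta$. If this holds and the execution is not bad, moving those products to first place changes no answer. Thus executions under $\mathcal D_0$ and $\mathcal D_2$ can be coupled to agree with probability $1-o(1)$.

Under $\mathcal D_0$, the expected number of users who probe any product of $P$ is at most $mTk/n=o(m)$. Under $\mathcal D_2$, only such users can be satisfied. ∎

### 5.3 Dimension, precision and reconstruction

Suppose that each user has the ranking $1,\dots,n$, except that an independent uniform product $i$ is moved to the front. A user who makes $T$ probes is satisfied with probability at most $T/n$.

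Like any profile, this one is an $(n,n)$-group. It is also induced by the utilities $-(n^2+1)^p(p-i)^2$, which are linear in $(1,i,i^2)$. So it is a $(3,W)$-group with $\log W=O(n\log n)$; compare the three-dimensional lower bound of [12]. Hence the factor hidden in Theorem 4.1 must depend polynomially on both $d$ and $\log W$.

Awerbuch *et al.* [4] distinguish recommending a product from reconstructing all preferences. In our setting the gap is exponential. Let each user draw $i$ uniformly from $\{1,\dots,n-1\}$, and give product $p$ the utility
$$-\sum_{j<p}\big(3(j-i)^2-1\big).$$
This is a $(3,O(n^3))$-group, in which the user's ranking is $1,\dots,n$ with $i$ and $i+1$ exchanged. The answers do not depend on $i$ until the user probes it. So with $T$ probes per user, a given user's ranking is recovered with probability at most $(T+1)/(n-1)$. For groups with these parameters and $m=n$, recovering most rankings therefore needs $\Omega(n)$ probes per user, while finding most favorites needs only polylogarithmically many.

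### 5.4 Open problems

Both algorithms enumerate all guesses, and Predict searches for consistent vectors. We do not know whether the same probe bounds can be reached in polynomial time.

The distributed algorithm of [4] tolerates dishonest users and asynchronous schedules, and Theorem 4.1 does neither. Theorem 5.2 rules out an extension to outlying products, but leaves those two extensions open.
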